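# Limit laws for the lowest window of Shepp statistics and non-homogeneous Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X(s,t)$ be a Gaussian field of variance one, homogeneous in $s$, and let $\xi_S(t)=\max_{0\le s\le S}X(s,t)$. We study how low $\xi_S(t)$ can be as $t$ ranges over an interval. The correlation is assumed to be locally of power type and to decay faster than every power of the logarithm. First, $\min_t\xi_S(t)$, centered at a quantile, obeys a reversed Gumbel law. Its fluctuations are smaller than those of the maximum by a factor of order $\ln\ln S$. Second, the classical integral test for $\xi_S(t)$ fails at exceptional random values of $t$. For monotone boundaries in or above the critical range, a capacity criterion decides exactly which compact sets contain such values. Both results apply to standardized Shepp statistics, including those of fractional Brownian motion.

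## 1 Introduction

Two classical results describe the long-run maximum of a stationary Gaussian process $X(s)$. Suppose that its covariance is $1-|s|^\alpha+o(|s|^\alpha)$ at zero and decays polynomially at infinity. Pickands (1969) found $a_S,b_S$ such that $G_S=a_S(\max_{[0,S]}X-b_S)$ has a Gumbel limit. By Watanabe (1970) and Qualls and Watanabe (1971), for nondecreasing $g$,
$$G_S\le g(S)\ \text{ for all large }S,\text{ a.s.}\quad\Longleftrightarrow\quad\int^\infty e^{-g(s)}\frac{ds}{s}<\infty. \tag{1.1}$$
In particular, $\limsup(G_S-\ln\ln S)=\infty$ a.s.

The Shepp statistic of a process $Y$ is $\max_{0\le s\le S}(Y(s+t)-Y(s))$, viewed as a function of the window length $t$. Gumbel laws for its maximum over $t$ are due to Zholud (2008) for Brownian motion and to Hashorva and Tan (2013) for fractional Brownian motion (fBm) with $H<1/2$. Tan (2017) proved such laws for a class of non-homogeneous fields, using the tail asymptotics of Dębicki, Hashorva and Ji (2016). Tan and Yang (2015) and Tan and Zheng (2019) treated the standardized statistic.

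These works concern the first window to reach a high level. We ask about the last one. How far behind is the lowest window at time $S$? Can a window stay behind forever, or does (1.1) hold for all windows at once? We know of no earlier work on these questions.

We answer them for fields of variance one under Assumptions A1–A3 below. The minimum over $t$ lies about $\ln\ln\ln S$ Gumbel units below a typical window, and it has a reversed Gumbel law on a finer scale. The test (1.1) does not hold for all windows at once. For example, let $B$ be Brownian motion, $\xi_S(t)=t^{-1/2}\max_{s\le S}(B(s+t)-B(s))$ and
$$D(t)=\limsup_{S\to\infty}\big(\xi_S(t)^2-2\ln S-3\ln\ln S\big).$$
Then $D(t)=\infty$ a.s. for each fixed $t$, whereas
$$\inf_{0<t\le T}D(t)=-\ln(\pi T^2)\quad\text{a.s.} \tag{1.2}$$

Each high excursion of the field covers a small set of windows, so both questions are covering problems. For independent random arcs, Shepp (1972) found the criterion for covering the circle, and Kahane (1990) found the capacity criterion for covering a compact set. See Anttila and Myllyoja (2026) for general laws of the centers and Zhou (2026) for balls in higher dimensions. Gumbel laws for covering by small convex sets are proved in Janson (1986). Our two theorems are modeled on the results of Shepp, Kahane and Janson. Our sets, however, are dependent and need not be connected, and most of the work lies in controlling their shape. Exceptional parameters for almost sure tests have also been studied for dynamical bit sequences, by Benjamini et al. (2003) and Khoshnevisan et al. (2009). That model is Markov in the parameter, which is not assumed here.

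Section 2 lists the assumptions and the quoted tools. Section 3 contains the main results and Section 4 their application to Shepp statistics. The proofs occupy Section 5, and two auxiliary lemmas are placed in Section 6.

## 2 Preliminaries

Let $\mathbb T=[T_0,T]$ with $T_0<T$. Let $X(z)$, $z=(s,t)\in[0,\infty)\times\mathbb T$, be a centered Gaussian field with continuous paths, variance one and correlation $r(z,z')$. We assume that it is homogeneous in $s$. A field with standard deviation $\sigma(t)>0$ is first divided by $\sigma(t)$, so that different windows are comparable.

**Assumption A1:** $|r(z,z')|<1$ for $z\ne z'$, and there are $\alpha_1,\alpha_2\in(0,2]$ and $C$ such that, for small $|z-z'|$,
$$C^{-1}\le\frac{1-r(z,z')}{|s-s'|^{\alpha_1}+|t-t'|^{\alpha_2}}\le C.$$

**Assumption A2:** There are $\kappa\in(0,1]$ and a positive $\kappa$-Hölder function $h$ such that, uniformly in $t$,
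$$r((s,t),(0,t))=1-(h(t)s)^{\alpha_1}(1+O(s^\kappa)),\qquad s\downarrow0.$$

**Assumption A3:** The function $\delta(v)=\sup\{|r(z,z')|:|s-s'|\ge v\}$ satisfies $\delta(v)(\ln v)^c\to0$ as $v\to\infty$, for every $c>0$.

Let $B_\alpha$ be fBm with variance $|s|^\alpha$, and put
$$\mathcal H_\alpha[0,x]=E\max_{0\le s\le x}e^{\sqrt2B_\alpha(s)-s^\alpha},\qquad \mathcal H_\alpha=\lim_{x\to\infty}\mathcal H_\alpha[0,x]/x.$$
With $\Psi$ the standard normal tail, write
$$\xi_S(t)=\max_{0\le s\le S}X(s,t),\qquad m(u)=u^{2/\alpha_1}\Psi(u),\qquad \mu_t(u)=h(t)\mathcal H_{\alpha_1}m(u),$$
and let $h_*=\min h$ and $\mu_*=\min_t\mu_t$. Pickands' theorem states that $P(\xi_1(t)>u)\sim\mu_t(u)$. The Gumbel normalization of the window $t$ is $G_S(t)=a_S(\xi_S(t)-b_S(t))$, where
$$a_S=\sqrt{2\ln S},\qquad b_S(t)=a_S+a_S^{-1}\ln\big((2\pi)^{-1/2}h(t)\mathcal H_{\alpha_1}a_S^{2/\alpha_1-1}\big).$$

We quote three further results. Here $\dim$ denotes Hausdorff dimension.

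**Normal comparison** (Piterbarg 1996, Theorem 1.2). Let $\eta^0,\eta^1$ be centered Gaussian vectors with unit variances and correlations $r^0_{ij},r^1_{ij}$. Suppose that $\varrho_{ij}=|r^0_{ij}|\vee|r^1_{ij}|<1$ for $i\neq j$. The total variation distance between the vectors $(1\{\eta^k_i>v_i\})_i$, $k=0,1$, is at most
$$\sum_{i<j}\frac{|r^0_{ij}-r^1_{ij}|}{\sqrt{1-\varrho_{ij}^2}}\exp\Big(-\frac{v_i^2+v_j^2}{2(1+\varrho_{ij})}\Big). \tag{2.1}$$

**Poisson approximation** (Arratia, Goldstein and Gordon 1989). Let $\chi_k$ be indicators, each independent of $(\chi_j)_{|j-k|\ge3}$. The total variation distance between $\sum\chi_k$ and a Poisson variable of the same mean is at most
$$2\sum_{|j-k|\le2}\big(E\chi_jE\chi_k+1_{j\ne k}E\chi_j\chi_k\big). \tag{2.2}$$

**Percolation fractals** (Hawkes; see Mörters and Peres 2010, Theorem 9.5). For $y\in(0,1)$ there is a random compact set $\Gamma_y\subset\mathbb T$ whose dimension has essential supremum $1-y$. It a.s. misses any given closed set of dimension less than $y$. It hits any given closed subset of $\mathbb T$ of dimension greater than $y$ with positive probability.

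## 3 Main Results

Write $\underline\xi_S=\min_{t\in\mathbb T}\xi_S(t)$ and $\lambda_S=\alpha_2^{-1}\ln\ln S$.

**Theorem 3.1.** *Assume A1–A3 and let $c_S=\inf\{u:P(\underline\xi_S>u)\le e^{-1}\}$. Then*
$$\lim_{S\to\infty}\sup_{x\in\mathbb R}\Big|P\big(a_S\lambda_S(c_S-\underline\xi_S)\le x\big)-\exp(-e^{-x})\Big|=0,$$
*and*
$$c_S=\min_tb_S(t)-\frac{\ln\ln\ln S-\ln\alpha_2+o(1)}{a_S}.$$

For a function $g$ on $[e,\infty)$, define
$$E_g=\{t\in\mathbb T:\ G_S(t)\le g(S)\text{ for all large }S\}$$
and the kernel
$$k_g(d)=\exp\Big(\int_e^{e\vee\exp(d^{-\alpha_2})}e^{-g(s)}\frac{ds}s\Big),\qquad d\ge0.$$
For $d=0$ the upper limit is $\infty$.

**Theorem 3.2.** *Assume A1–A3. Let $g$ be continuous and nondecreasing, with $g(S)-\ln\ln S$ bounded below, and let $K\subset\mathbb T$ be compact. If $K$ carries a probability measure $\rho$ with*
$$\iint k_g(|t-t'|)\,\rho(dt)\rho(dt')<\infty,$$
*then $E_g\cap K\neq\emptyset$ a.s. Otherwise $E_g\cap K=\emptyset$ a.s.*

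For a single point $K$ this is (1.1). For an interval it is a test of Shepp's type. Put
$$\mathcal L(t)=\limsup_{S\to\infty}\,(G_S(t)-\ln\ln S).$$

**Corollary 3.3.** *Assume A1–A3.*

*(i) For $g$ as in Theorem 3.2, the set $E_g$ is a.s. nonempty or a.s. empty according as*
$$\int_e^\infty\exp\Big(\int_e^Se^{-g(s)}\frac{ds}s\Big)\frac{dS}{S(\ln S)^{1+1/\alpha_2}}$$
*is finite or infinite.*

*(ii) For each nonempty compact $K\subset\mathbb T$, a.s. $\inf_K\mathcal L=\ln(\alpha_2/\dim K)$, read as $\infty$ if $\dim K=0$. For $K=\mathbb T$ the infimum $\ln\alpha_2$ is a.s. attained.*

*(iii) Almost surely, $\dim\{t:\mathcal L(t)\le x\}=1-\alpha_2e^{-x}$ for all $x\ge\ln\alpha_2$.*

**Remark 3.1:** By (i) and monotonicity, $E_g$ is a.s. empty whenever $g(S)\le\ln\ln S+\ln\alpha_2$ for large $S$. Hence the lower bound on $g$ leaves undecided only boundaries for which $g(S)-\ln\ln S$ oscillates unboundedly.

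**Remark 3.2:** Assumption A3 is stronger than Berman's condition, and we do not claim that it is optimal. The error in the expansion of $c_S$ may exceed the fluctuation scale, so that expansion cannot be substituted for $c_S$ in the limit law.

## 4 Applications

Let $Y$ be a centered continuous Gaussian process with stationary increments, and suppose that $\sigma^2(t)=E(Y(t)-Y(0))^2>0$ for $t>0$. Take $T_0>0$ and
$$X(s,t)=\frac{Y(s+t)-Y(s)}{\sigma(t)}.$$
We consider two alternative assumptions.

**Assumption B1:** $\sigma^2\in C^2(0,\infty)$ and $\sigma^2(t)=(bt)^\alpha(1+O(t^\vartheta))$ at zero, with $\alpha\in(0,2)$ and $b,\vartheta>0$. Moreover $(\sigma^2)''(t)(\ln t)^c\to0$ at infinity for every $c$.

**Assumption B2:** $Y(t)=\int_0^t\zeta(s)ds$, where $\zeta$ is stationary Gaussian with variance one. Its covariance satisfies $1-r_\zeta(t)=O(t^\vartheta)$ at zero for some $\vartheta>0$, and $r_\zeta(t)(\ln t)^c\to0$ at infinity for every $c$.

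**Proposition 4.1.** *Under B1, the results of Section 3 hold with $\alpha_1=\alpha_2=\alpha$ and $h(t)=b\sigma(t)^{-2/\alpha}$. Under B2, they hold with $\alpha_1=\alpha_2=2$ and $h(t)=\sqrt{1-r_\zeta(t)}/\sigma(t)$.*

### 4.1 Stationary case

**Example 4.1:** Let $Y$ be stationary with covariance $e^{-|t|^\alpha}$ or $(1+|t|^\alpha)^{-\beta}$, where $\alpha\in(0,2)$ and $\beta>0$. Then B1 holds, and $\min_{\mathbb T}\mathcal L=\ln\alpha$ a.s.

### 4.2 Non-stationary case

**Example 4.2:** Finite sums of independent fBms satisfy B1. For a single fBm of index $H\in(0,1)$ we have $\alpha=2H$ and $h(t)=1/t$. Squaring the boundary $b_S(t)+(\ln\ln S+x)/a_S$ gives
$$\limsup_{S\to\infty}\Big(\xi_S(t)^2-2\ln S-\big(1+\tfrac1H\big)\ln\ln S\Big)=2\mathcal L(t)+\ln\frac{2^{1/H-2}\mathcal H_{2H}^2}{\pi t^2}.$$
Almost surely, $\mathcal L$ has minimum $\ln(2H)$ on every compact interval in $(0,\infty)$ with distinct rational endpoints. Hence the infimum of the left side over $0<t\le T$ is a.s.
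$$\ln\frac{2^{1/H}H^2\mathcal H_{2H}^2}{\pi T^2}.$$
Since $\mathcal H_1=1$, this gives (1.2).

## 5 Proofs

Throughout, $u$ is large, $q_i=u^{-2/\alpha_i}$, $\gamma=\min(\alpha_1,\alpha_2)/4$, and $\mathcal N$ is a standard normal variable. Constants $c,C>0$ may change from line to line. By compactness and homogeneity, A1 and A3 give
$$\delta(1)<1,\qquad\inf r>-1,\qquad 1-r(z,z')\ge c\big((|s-s'|\wedge1)^{\alpha_1}+|t-t'|^{\alpha_2}\big). \tag{5.1}$$
A *cell* is a closed rectangle $Q$, possibly degenerate, with sides at most $q_1$ and $q_2$. Put $M_Q=\max_QX$.

**Lemma 5.1.** *The following bounds hold uniformly over cells.*

*(a) $P(M_Q>u)\le C\Psi(u)$.*

*(b) Let $Q=I\times J$ with $|J|\le\epsilon q_2$, and let $\omega_Q=\max_{s\in I;\,t,t'\in J}|X(s,t)-X(s,t')|$. Then $E[u\omega_Q;M_Q>u]\le C\epsilon^\gamma\Psi(u)$.*

*(c) With $\varrho=\max_{Q\times Q'}r$,*
$$P(M_Q>u,M_{Q'}>u)\le C\Psi(u)\exp\Big(-\frac{u^2}2\,\frac{1-\varrho}{1+\varrho}\Big).$$

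**Proof:** Move a corner of $Q$ to the origin and divide the coordinates by $q_1,q_2$. In the new coordinates, with the maximum norm,
$$u^2E(X(x)-X(y))^2\le C|x-y|^{4\gamma}. \tag{5.2}$$
Write $X(x)=r_x\mathcal N+X'(x)$, where $\mathcal N=X(0)$ is independent of $X'$. Since $1-r_x=\frac12E(X(x)-X(0))^2$, we have $0\le r_x\le1$ and $|r_x-r_y|\le Cu^{-2}|x-y|^{2\gamma}$.

The field $X'$ also satisfies (5.2). By Kolmogorov's criterion and Fernique's theorem, the $\gamma$-Hölder seminorm $\Theta$ of $uX'$ satisfies $Ee^{c\Theta^2}\le C$. Moreover,
$$M_Q\le\mathcal N^++\Theta/u,\qquad u\omega_Q\le C\epsilon^\gamma(\Theta+|\mathcal N|/u).$$
For $y\ge0$,
$$E[1+|\mathcal N|/u;\ \mathcal N^+>u-y/u]\le Ce^{2y}\Psi(u).$$
This is trivial for $y\ge u^2/2$ and follows from Mills' ratio otherwise. Conditioning on $\Theta$ proves (a) and (b).

By (5.1), the unit-variance field $(X(z)+X(z'))/\sqrt{2+2r(z,z')}$ on $Q\times Q'$ also satisfies (5.2). Apply the proof of (a) to it at the level $u'=u\sqrt{2/(1+\varrho)}\in[u,Cu]$. Since $\Psi(u')\le\Psi(u)e^{-(u'^2-u^2)/2}$, we get (c). $\Box$

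We record two consequences. If $Q,Q'$ are at distance $iq_1\le1$ in $s$ and $d$ in $t$, then
$$P(M_Q>u,M_{Q'}>u)\le C\Psi(u)\exp(-ci^{\alpha_1}-cu^2d^{\alpha_2}). \tag{5.3}$$
Next, let $1\le L\le e^{u^2/3}$, and take a family of cells in $[0,L]\times\mathbb T$ with at most $u^C$ members per unit strip. Summing over the pairs at $s$-distance at least one gives
$$\sum P(M_Q>u,M_{Q'}>u)\le Lm(u)e^{-cu^2}. \tag{5.4}$$
Indeed, choose $v$ with $\delta(v)\le1/7$. Distances in $[1,v]$ contribute at most $Lu^C\Psi(u)e^{-cu^2}$. Larger distances contribute at most $L^2u^C\Psi(u)e^{-3u^2/8}$.

The next lemma describes the set of windows that exceed $u$.

**Lemma 5.2.** *There is $\theta\in(0,1/2]$ such that the following hold uniformly in $1\le L\le e^{u^2/3}$ and in the points and intervals involved.*

*(i) $P(\xi_L(t)>u)=L\mu_t(u)(1+O(u^{-\theta}))$.*

*(ii) For intervals $J,J'$ of length at most $q_2$ at distance $d\geq 0$,*
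$$P\big(\max_J\xi_L>u,\ \max_{J'}\xi_L>u\big)\le CLm(u)\exp(-cu^2d^{\alpha_2}).$$

*(iii) If $|J|\le\epsilon q_2$, $0<\epsilon\le1$ and $\eta\ge0$, then*
$$P\big(\max_J\xi_L>u,\ \min_J\xi_L\le u+\eta/u\big)\le CLm(u)(\eta+\epsilon^\theta).$$

*(iv) For each $\eta>0$ there is $c_\eta>0$ such that, for large $u$ and $|t-t'|\ge\eta q_2$,*
$$P(\xi_L(t)\vee\xi_L(t')>u)\ge(1+c_\eta)L\mu_*(u).$$

**Proof:** Part (ii) follows by summing (5.3) and using (5.4).

*Part (iii).* Put $M=\max_J\xi_L$ and $y=\epsilon^{\gamma/2}$. By Lemmas 6.1(b) and 5.1(a),
$$P\Big(u<M\le u+\frac{\eta+y}u\Big)\le P(M>u)\Big(1-\frac{\Psi(u+(\eta+y)/u)}{\Psi(u)}\Big)\le CLm(u)(\eta+y).$$
On the rest of the event in (iii), one of the $O(L/q_1)$ cells tiling $[0,L]\times J$ has $M_Q>u$ and $u\omega_Q>y$. By Lemma 5.1(b), this has probability at most $CLm(u)\epsilon^\gamma/y$.

*Part (i).* Let $F\subset\mathbb T$ consist of one or two points. Let $\Lambda\le q_1^{-1/2}$ be a positive integer, and put
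$$l=\Lambda q_1,\qquad M=\max_{[0,l]\times F}X,\qquad R(x)=\frac{P(M>x)}{\Psi(x)},\qquad W(v)=Ee^{vM-v^2/2}.$$
Split $[0,L]$ into intervals of length $l$. Per interval, there are $O(i+1)$ pairs of cells that lie in different intervals and are at $s$-distance $iq_1$. Bonferroni's inequalities, (5.3) and (5.4) therefore give
$$P\Big(\max_{[0,L]\times F}X>u\Big)=Lm(u)\,\frac{R(u)+O(1)}\Lambda\,(1+O(l)), \tag{5.5}$$
uniformly in $\Lambda$.

By Lemmas 6.1(b) and 5.1(a), $R$ is nondecreasing and $R(x)\le C(1+|x|)^{2/\alpha_1}$. Let $\mathcal E$ be a standard exponential variable independent of $\mathcal N$. The density of $v+\mathcal N-\mathcal E/v$ is $ve^{vx-v^2/2}\Psi(x)$, so $W(v)=ER(v+\mathcal N-\mathcal E/v)$. It follows that
$$W(u-\sqrt u)-C/u\le R(u)\le(1+C/u)W(u+\sqrt u). \tag{5.6}$$

Now let $F=\{t\}$. By A2 and Lemma 6.1(a), for small enough $\theta$, both values $W(u\pm\sqrt u)$ lie between
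$$\mathcal H_{\alpha_1}[0,h(t)\Lambda(1-Cu^{-\theta})]\quad\text{and}\quad\mathcal H_{\alpha_1}[0,h(t)\Lambda(1+Cu^{-\theta})]. \tag{5.7}$$
First fix $\Lambda$, take $L=1$ and let $u\to\infty$. Comparing (5.5)–(5.7) with Pickands' theorem gives
$$\mathcal H_{\alpha_1}[0,x]=\mathcal H_{\alpha_1}x+O(1) \tag{5.8}$$
for $x=h(t)\Lambda$, and then for all $x\geq 0$ by monotonicity. Now take $\Lambda=\lfloor q_1^{-1/2}\rfloor$ in (5.5)–(5.8). This proves (i).

*Part (iv).* Take $F=\{t,t'\}$, a large fixed $\Lambda$ and $v=u-\sqrt u$. Let $w_1,w_2$ be the maxima of $e^{vX-v^2/2}$ on the two segments of $[0,l]\times F$. By (5.7) and (5.8),
$$Ew_i\ge h_*\mathcal H_{\alpha_1}\Lambda-C,\qquad W:=W(v)=E(w_1\vee w_2)\le C\Lambda.$$
Add an independent variable $\epsilon\mathcal N$, with $\epsilon\le1$, to $vX$ on the second segment. Squared $L^2$-distances between the segments were at least $c\eta^{\alpha_2}$, and they increase by $\epsilon^2$. So no distance grows by more than a factor $1+C_\eta\epsilon^2$. Lemma 6.1(a) and (c) give
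$$E\big(w_1\vee e^{\epsilon\mathcal N-\epsilon^2/2}w_2\big)\le W\big(v(1+C_\eta\epsilon^2)\big)\le W^{1+C_\eta\epsilon^2}.$$
Since $E(1\vee e^{\epsilon\mathcal N-\epsilon^2/2})=2\Psi(-\epsilon/2)\ge1+\epsilon/3$, the left side is at least
$$(1+\epsilon/3)E(w_1\wedge w_2)=(1+\epsilon/3)(Ew_1+Ew_2-W).$$
Choose $\epsilon=c'_\eta/\ln\Lambda$ with $c'_\eta$ so small that $W^{C_\eta\epsilon^2}\le1+\epsilon/6$. Then $Ew_1+Ew_2\le(2-\epsilon/8)W$, whence
$$W\ge(1+\epsilon/16)(h_*\mathcal H_{\alpha_1}\Lambda-C).$$
For large $\Lambda$, the gain of order $\Lambda/\ln\Lambda$ exceeds the bounded errors here and in (5.5) and (5.6). This proves (iv). $\Box$

We now replace the field by independent blocks. Let $X_n$ be independent copies of $X$.

**Lemma 5.3.** *Fix $B>0$ and write $\bar s=s\vee U$. Let $I_n\subset[0,\infty)$ be finitely or countably many compact intervals with integer endpoints, at mutual distances at least one. Let $u_n$ be positive functions on $\mathbb T$ with*
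$$|u_n(t)-u_n(t')|\le|t-t'|^\kappa,\qquad|u_n(t)^2-2\ln\bar s|\le B\ln\ln\bar s\quad(s\in I_n).$$
*Define*
$$A_n^0=\{t:\max_{s\in I_n}X(s,t)>u_n(t)\},\qquad A_n^\pm=\{t:\max_{s\in I_n}X_n(s,t)>u_n(t)\pm u_n(t)^{-2}\}.$$
*Then, for compact $K\subset\mathbb T$ and uniformly in these choices as $U\to\infty$,*
$$P\big(K\subset\textstyle\bigcup A_n^+\big)-o(1)\le P\big(K\subset\bigcup A_n^0\big)\le P\big(K\subset\bigcup A_n^-\big)+o(1).$$

**Proof:** Let $\tilde X=X_n$ on $I_n\times\mathbb T$. Fix $p$ with $p\gamma\ge1$ and $p\kappa\ge2$. Cover each unit strip $[j,j+1]\times\mathbb T$ of a block by $O((\ln\bar j)^{2p})$ rectangles in that strip, with sides at most $(\ln\bar j)^{-p}$ and relatively open $t$-sides. Mark a point in each rectangle, all marked points being distinct.

Put $e_j=1/(5\ln\bar j)$, so that $2e_j<u_n^{-2}$ on the strip. By Fernique's bound, outside an event of probability at most
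$$C\sum_j(\ln\bar j)^{2p}e^{-c(\ln\bar j)^2}=o(1),$$
both $X-u_n$ and $\tilde X-u_n$ oscillate by at most $e_j$ on every rectangle.

Let $D^\pm(X)$ be the union of the $t$-sides of the rectangles at whose marked point $X-u_n>\pm e_j$. Outside the event above,
$$D^+(X)\subset\textstyle\bigcup A_n^0\subset D^-(X),\qquad\bigcup A_n^+\subset D^+(\tilde X),\qquad D^-(\tilde X)\subset\bigcup A_n^-.$$
By compactness, $\{K\subset D^\pm\}$ is an increasing limit of events determined by finitely many exceedance indicators. By (2.1), its probabilities under $X$ and $\tilde X$ differ by at most
$$C\sum_{j\ge i+2}(\ln\bar j)^C\,\delta_{ij}\,(\bar i\bar j)^{-1/(1+\delta_{ij})},\qquad\delta_{ij}=\delta(j-i-1).$$
Choose $0<\beta<(1-\delta(1))/(1+\delta(1))$. The terms with $j-i\le\bar j^\beta$ sum to at most
$$C\sum_j(\ln\bar j)^C\,\bar j^{\,\beta-2/(1+\delta(1))}=o(1).$$
For the other terms $\delta_{ij}\ln\bar j=O(1)$. They sum to at most $C\sum_j(\ln\bar j)^C\delta(\bar j^\beta-1)/\bar j$, which is $o(1)$ by A3. $\Box$

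In the next two lemmas $S\to\infty$, $L=\lfloor\sqrt S\rfloor$ and $u^2=2\ln S+O(\ln\ln S)$. Let $\mathbf P$ be the law of $X$ on $[0,L]\times\mathbb T$. For a path $w$, let $A_u(w)=\{t:\max_sw(s,t)>u\}$. Take a Poisson process of paths with intensity $\lambda\mathbf P/(L\mu_*(u))$. Let $V$ be the vacant set, that is, the part of $\mathbb T$ covered by none of the sets $A_u(w)$, and put
$$F(u,\lambda)=P(V=\emptyset).$$
We shall use the following observation.

$(*)$ Suppose that we add an independent Poisson family in which the sets containing any given point have total intensity at most $x$. Then the covering probability grows by at most $x$.

Indeed, the leftmost vacant point has to be covered by the new family. In particular, $F$ is uniformly Lipschitz in $\lambda$.

**Lemma 5.4.** *There is $\ell\sim(2/\alpha_2)\ln u$ such that $\sup_{\lambda\ge0}|F(u,\lambda)-\exp(-e^{\ell-\lambda})|\to0$.*

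**Proof:** Let $\lambda\nu$ be the intensity of the sets $A=A_u(w)$. Put $\lambda_0=\ln(1/q_2)$ and $D=q_2(\ln u)^{2/\alpha_2}$. By Lemma 5.2(ii), the sets of diameter at least $D$ have $\nu$-mass at most $u^Ce^{-c(\ln u)^2}$. For $\lambda=O(\lambda_0)$ we may discard them. The restrictions of $V$ to sets at distance at least $D$ are then independent.

*Step 1: the threshold.* Tile $\mathbb T$ by $O(1/(\epsilon q_2))$ intervals $\Delta$ of length at most $\epsilon q_2$. By Lemma 5.2(i) and (iii), any interval $\Delta$ of such length and any $t\in\Delta$ satisfy
$$\nu(A\supset\Delta)\ge h(t)/h_*-C\epsilon^\theta-o(1),\qquad P(V\cap\Delta\ne\emptyset)\le e^{-\lambda\nu(A\supset\Delta)}. \tag{5.9}$$
A union bound with small fixed $\epsilon$ gives $F(u,y\lambda_0)\to1$ for $y>1$.

For $y<1$, take a fixed interval on which $yh/h_*\le y'<1$. It contains $q_2^{-1+o(1)}$ points at mutual distances at least $D$. They are vacant independently, each with probability at least $q_2^{y'+o(1)}$. Hence $F(u,y\lambda_0)\to0$. By continuity there is $\ell\sim\lambda_0$ with $F(u,\ell)=e^{-1}$.

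*Step 2: the vacant clusters are small.* Let $\lambda\sim\lambda_0$ and fix $\eta\in(0,1)$. With probability tending to one:

- $h\le(1+\eta)h_*$ on $V$;
- no two points of $V$ have their distance in $[\eta q_2,4D]$.

The first statement follows from (5.9). For the second, only $q_2^{-1+o(1)}$ pairs $\Delta,\Delta'$ contain points at such a distance. By Lemma 5.2(iii) and (iv), with $\epsilon$ small, each such pair satisfies
$$\nu(A\supset\Delta\text{ or }A\supset\Delta')\ge1+c_\eta/2.$$
So $V$ meets both intervals with probability at most $q_2^{1+c_\eta/2-o(1)}$, and a union bound applies.

*Step 3: their number is Poisson.* Tile $\mathbb T$ by closed intervals $J_1,\dots,J_n$ with lengths in $[D,2D]$, and let $J_0=\emptyset$. Put
$$\chi_k=1\{V\cap J_k\ne\emptyset,\ V\cap J_{k-1}=\emptyset\},\qquad\mathcal K=\sum_k\chi_k.$$
Thus $\mathcal K$ counts the maximal runs of consecutive intervals that meet $V$. By (5.9), $P(V\cap J_k\ne\emptyset)\le q_2^{2/3}$. Also $\chi_k\chi_{k+1}=0$, $E\chi_k\chi_{k+2}\le q_2^{4/3}$ and $n\le C/q_2$. By (2.2), the law of $\mathcal K$ is within $o(1)$ of the Poisson law of mean $E\mathcal K$.

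*Step 4: covering the clusters.* On the event of Step 2, the part of $V$ in each run has diameter at most $\eta q_2$, by induction along the run. Different runs are at distance at least $D$.

Now increase $\lambda$ by a fixed $x\geq 0$. Given $V$, the new sets cover these $\mathcal K$ parts independently. By (5.9) and Lemma 5.2(i), each is covered with probability $1-e^{-x}+O(\eta^\theta)+o(1)$. Since $\eta$ is arbitrary,
$$F(u,\lambda+x)=E(1-e^{-x})^{\mathcal K}+o(1)=\exp(-e^{-x}E\mathcal K)+o(1)=F(u,\lambda)^{e^{-x}}+o(1).$$
Apply this with $\lambda=\ell$ and $\lambda=\ell-x$. Uniformity follows from monotonicity. $\Box$

**Lemma 5.5.** *If $\lambda=O(\ln u)$ and $d=O(1/(u\ln u))$, then $F(u+d,\lambda)=F(u,\lambda)+o(1)$.*

**Proof:** By symmetry assume $d\ge0$. Put $N=\lambda/(L\mu_*(u))$ and fix $\epsilon\in(0,1/2)$. By path continuity there is a finite set $\Gamma\subset[0,L]\times\mathbb T$ with
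$$N\,\mathbf P\big(\max w>u\ge\max_\Gamma w\big)\le1/u.$$
Let $z_0=z_0(w)$ be the a.s. unique maximizer of $w$ on $\Gamma$. Let $\mathcal G$ be the set of paths such that
$$u<w(z_0)\le(1+\epsilon)u,\qquad r(z_0,z)\ge1-\epsilon\ \text{ whenever }w(z)>u.$$
By Lemma 5.1 and (5.4), $N\mathbf P(\max w>u,\ w\notin\mathcal G)\to0$.

For $0\le y\le2d$ define $\Phi_yw=w+y\,r(z_0(w),\cdot)$. Since $r\le1$, this map preserves $z_0$. On $\{z_0=z\}$ it is a fixed Cameron–Martin shift, and for Borel $E\subset\{z_0=z\}$,
$$\mathbf P(\Phi_yE)=\int_Ee^{-yw(z)-y^2/2}\,\mathbf P(dw).$$
The images for different $z$ are disjoint. Hence the image of $N\mathbf P|_{\mathcal G}$ under $\Phi_y$ is dominated by $N_y\mathbf P$, where $N_y=Ne^{(1+2\epsilon)uy}$.

We use this for $y=d/(1-\epsilon)$ and for $y=d$. Since $\mu_*(u+d)=\mu_*(u)e^{-ud}(1+O(u^{-2}))$, in both cases
$$\lambda_y:=N_yL\mu_*(u+d)=\lambda+O(\epsilon)+o(1).$$

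For $y=d/(1-\epsilon)$ and $w\in\mathcal G$, we have $A_{u+d}(\Phi_yw)\supset A_u(w)$. Therefore $F(u+d,\lambda_y)\ge F(u,\lambda)-o(1)$.

For $y=d$ and $w\in\mathcal G$,
$$A_{u+\epsilon d}(w)\subset A_{u+d}(\Phi_dw)\subset A_u(w).$$
Split the Poisson process of intensity $N_d\mathbf P$ into the image process and an independent remainder. The image process covers $\mathbb T$ at level $u+d$ with probability at most $F(u,\lambda)$. In the remainder, the paths with $t\in A_{u+d}(w)$ have intensity at most
$$N_dP(\xi_L(t)>u+d)-NP(\xi_L(t)>u+\epsilon d)+o(1)\le C\epsilon+o(1),$$
by Lemma 5.2(i). So $(*)$ gives $F(u+d,\lambda_d)\le F(u,\lambda)+C\epsilon+o(1)$. Use the Lipschitz property in $\lambda$ and let $\epsilon\to0$. $\Box$

**Proof of Theorem 3.1:** Let $u$ satisfy $S\mu_*(u)\asymp\lambda_S$. Then $u^2=2\ln S+O(\ln\ln S)$ and $(2/\alpha_2)\ln u\sim\lambda_S$.

Place $n=\lfloor S/(L+1)\rfloor$ blocks of length $L$ in $[0,S]$, separated by unit gaps. The rest of $[0,S]$ is covered by $O(\sqrt S)$ unit intervals. By Lemma 5.1(a), it contains an exceedance of $u$ with probability $o(1)$.

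Apply Lemma 5.3 with $U=S$. Each set $A_j^\pm$ is nonempty with probability $\pi\le u^CS^{-1/2}$. Replacing these $n$ sets by a Poisson number of them, of mean $n$, costs at most $n\pi^2=o(1)$. So, up to $o(1)$, $P(\underline\xi_S>u)$ lies between the two numbers
$$F\big(u\pm u^{-2},\,nL\mu_*(u\pm u^{-2})\big).$$
Here $nL\mu_*(u\pm u^{-2})=S\mu_*(u)+o(1)$. Lemma 5.5 yields
$$P(\underline\xi_S>u)=F(u,S\mu_*(u))+o(1). \tag{5.10}$$

By Lemma 5.4, if $S\mu_*(u)=y\lambda_S$, this tends to $1$ for $y>1$ and to $0$ for $y<1$. Hence $S\mu_*(c_S)\sim\lambda_S$. Since $S\mu_*(\min_tb_S(t)+y/a_S)\sim e^{-y}$ uniformly for $|y|\le\ln\ln S$, the expansion of $c_S$ follows.

Now take $u=c_S-x/(a_S\lambda_S)$, so that $S\mu_*(u)=S\mu_*(c_S)+x+o(1)$. Use (5.10), Lemma 5.5, and Lemma 5.4 at the level $c_S$. They give a number $\zeta_S$, independent of $x$, such that
$$P(\underline\xi_S>u)=\exp(-e^{\zeta_S-x})+o(1).$$
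The left side is at most $e^{-1}$ for $x=0$ and exceeds $e^{-1}$ for $x>0$. Thus $\zeta_S\to0$. The convergence is uniform in $x$ because the limit law is continuous. $\Box$

**Proof of Theorem 3.2:** Put $f(s,t)=b_s(t)+g(s)/a_s$ and $g_0(s)=(2+1/\alpha_2)\ln\ln s$. If $g\le g_0$, then uniformly in $t$
$$\mu_t(f(s,t))=s^{-1}e^{-g(s)}\big(1+O((\ln s)^{-1/2})\big), \tag{5.11}$$
and $f(\cdot,t)$ is eventually nondecreasing and tends to infinity. In that case $t\notin E_g$ if and only if $X(s,t)>f(s,t)$ for arbitrarily large $s$.

For $g=g_0$, Lemma 5.1(a) bounds the probability of such an exceedance in $[j,j+1]\times\mathbb T$ by $C/(j\ln^2j)$. So $E_{g_0}=\mathbb T$ a.s. Replacing $g$ by $g\wedge g_0$ therefore leaves $E_g$ unchanged a.s., and it changes $k_g$ by a bounded factor. We may assume $g\le g_0$.

*Step 1: reduction to a Poisson covering.* Let $I_n=[n^2+1,(n+1)^2]$. By Lemma 5.1(a) and Borel–Cantelli, only finitely many gaps $[n^2,n^2+1]\times\mathbb T$ contain an exceedance of $f$. On $I_n$, the boundary lies between $f(n^2,t)$ and $f((n+1)^2,t)$.

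Apply Lemma 5.3 to each of these two boundaries, with $n\ge N$ and $U=N^2$, and let $N\to\infty$. This gives
$$P(K\subset\limsup A_n^+)\le P(E_g\cap K=\emptyset)\le P(K\subset\limsup A_n^-). \tag{5.12}$$
Here $A_n^\pm=\{t:\max_{s\in I_n}X_n(s,t)>v_n^\pm(t)\}$, where $v_n^+=f+f^{-2}$ evaluated at $((n+1)^2,t)$ and $v_n^-=f-f^{-2}$ evaluated at $(n^2,t)$.

Fix either sign and drop it from the notation. We consider large $n$ only. Then $v_n^2\sim4\ln n$ and $|v_n(t)-v_n(t')|\le C|t-t'|^\kappa/v_n(t)$. Put $w_n=1/(n\ln n)$. The lower bound on $g$ gives $|I_n|\,m(\min v_n)\le Cw_n$. In particular,
$$P(A_n\ne\emptyset)\le Cw_n(\ln n)^{1/\alpha_2},$$
which is square summable.

Let $\nu_n=P(A_n\in\cdot\,;A_n\ne\emptyset)$, and let $O_n$ be the union of a Poisson family of intensity $\nu_n$. We can couple $A_n$ and $O_n$ so that $P(A_n\ne O_n)\le P(A_n\ne\emptyset)^2$. Then $\limsup A_n=\limsup O_n$ a.s., and Lemma 6.2 applies.

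*Step 2: the two kernels of Lemma 6.2 are comparable.* Let $t\le t'$, $d=t'-t$ and $x_n=d^{\alpha_2}\ln(n^2)$. Lemma 5.2(ii) gives
$$P(\{t,t'\}\subset A_n)\le Cw_ne^{-cx_n}.$$
Next use Lemma 5.2(iii) with $J=[t,t']$, $u=\min_Jv_n$ and $\eta=Cd^\kappa$. For some $\theta'>0$ and all $x_n\le1$, it gives
$$P(t\in A_n)-P([t,t']\subset A_n)\le Cw_nx_n^{\theta'}.$$
If $d>q_2$, this bound follows instead from $P(t\in A_n)\le Cw_n$.

The sum of $w_n$ over any range $2^j\le\ln n<2^{j+1}$ is bounded. Hence
$$\sum_{x_n\le1}w_nx_n^{\theta'}+\sum_{x_n>1}w_ne^{-cx_n}\le C$$
uniformly in $d$. It follows that $\sum_nP(\{t,t'\}\subset A_n)$ and $\sum_nP([t,t']\subset A_n)$ both equal
$$\sum_{x_n\le1}P(t\in A_n)+O(1)=\sum_{n^2\le\exp(d^{-\alpha_2})}\frac2ne^{-g(n^2)}+O(1)=\ln k_g(d)+O(1).$$
The first equality uses Lemma 5.2(i), (5.11) and $\sum w_n(\ln n)^{-\theta/2}<\infty$. The second uses the monotonicity of $g$. For $d=0$ the sums are finite or infinite together.

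Thus both kernels in Lemma 6.2 are comparable to $k_g(|t-t'|)$. The two outer terms of (5.12) are therefore both $0$ if $K$ carries a probability measure of finite energy, and both $1$ otherwise. $\Box$

**Proof of Corollary 3.3:** (i) By Cauchy–Schwarz, every probability measure $\rho$ on $\mathbb T$ satisfies $\rho\otimes\rho(|t-t'|\le d)\ge cd$ for $d\le1$. Since $k_g$ is nonincreasing, the energy of $\rho$ is at least $c\int_0^1k_g$. Conversely, Lebesgue measure has finite energy if this integral is finite. Substitute $d=(\ln S)^{-1/\alpha_2}$.

(ii) For $g=\ln\ln S+x$, write $E_x=E_g$. Then $k_g(d)=1\vee d^{-\beta}$ with $\beta=\alpha_2e^{-x}$, and
$$\{\mathcal L<x\}\subset E_x\subset\{\mathcal L\le x\}. \tag{5.13}$$
By Theorem 3.2 and Frostman's theorem, $E_x$ a.s. hits $K$ if $\dim K>\beta$, and a.s. misses $K$ if $\dim K<\beta$. This gives the infimum.

For attainment, take $g=\ln\ln S+\ln\alpha_2+A/\ln\ln S$ for large $S$. Then $k_g(d)\asymp d^{-1}(\ln(1/d))^{-A/\alpha_2}$ at zero. By (i), $E_g\ne\emptyset$ a.s. when $A>\alpha_2$.

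(iii) We use the standard codimension argument. Let $\beta<1$ and take $\Gamma_y$ independent of $X$. The set $E_x$ is a countable union of closed sets.

If $y<1-\beta$, then $\dim\Gamma_y>\beta$ with positive probability, and on that event $E_x$ a.s. hits $\Gamma_y$. By Fubini's theorem, almost every realization of $E_x$ is hit by $\Gamma_y$ with positive probability. So $\dim E_x\ge y$. If $y>1-\beta$, the two sets are a.s. disjoint, so $\dim E_x\le y$.

Thus $\dim E_x=1-\beta$ a.s. Apply this to all rational $x>\ln\alpha_2$ and use (5.13). $\Box$

**Proof of Proposition 4.1:** Write $Z(s,t)=Y(s+t)-Y(s)$. For $s'>s+t$,
$$\operatorname{Cov}(Z(s,t),Z(s',t'))=\frac12\int_s^{s+t}\!\!\int_{s'}^{s'+t'}(\sigma^2)''(y-x)\,dy\,dx. \tag{5.14}$$
Under B2 we have $(\sigma^2)''=2r_\zeta$. So A3 holds in both cases.

The covariance of each process $Z(\cdot,t)$ tends to zero, so the spectral measure of $Y$ has no atoms. A relation $Z(s,t)=cZ(s',t')$ would force $e^{isx}(e^{itx}-1)=ce^{is'x}(e^{it'x}-1)$ on an uncountable set, hence for all $x$. Then $(s,t)=(s',t')$. This proves $|r|<1$ off the diagonal.

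Under B1, apply (5.14) to the two short increments that make up $Z(z')-Z(z)$. This gives
$$2\sigma(t)\sigma(t')(1-r(z,z'))=\sigma^2(|s-s'|)+\sigma^2(|s+t-s'-t'|)+O(|z-z'|^2).$$
Since $\alpha<2$, A1 and A2 follow.

Under B2, the map $z\mapsto X(z)\in L^2$ has a Hölder continuous derivative. The same spectral argument shows that $\zeta(s)$, $\zeta(s+t)$ and $Z(s,t)$ are linearly independent. So the derivative is injective, which gives A1. Finally, $E(\partial_sX)^2=2(1-r_\zeta(t))/\sigma^2(t)$, which gives A2. $\Box$

## 6 Appendix

The first lemma collects known facts. For a continuous centered Gaussian field $Y$ on a compact set, let $\mathcal W(Y)=E\max e^{Y-\operatorname{Var}Y/2}$. This is the Wills functional; see Vitale (1996). Part (b) can be found in Chernozhukov, Chetverikov and Kato (2015), and (c) is Herbst's argument.

**Lemma 6.1.** *(a) If $E(Y_i-Y_j)^2\le E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathcal W(Y)\le\mathcal W(Y')$.*

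*(b) If $Y$ has variance one, then $P(\max Y>x)/\Psi(x)$ is nondecreasing in $x$.*

*(c) If $Y$ has variance one, then $\mathcal W(vY)^{1/v}$ is nonincreasing in $v>0$.*

**Proof:** It suffices to treat finite index sets.

(a) Let $f(y)=(\sum e^{py_i})^{1/p}$ with $p>1$. Then $\sum_jf_{ij}=f_i$, and $f_{ij}\le0$ for $i\ne j$. Take $Y,Y'$ independent and put $Y^x=\sqrt{1-x}\,Y+\sqrt x\,Y'$. Gaussian integration by parts gives
$$\frac d{dx}Ef\big(Y^x-\tfrac12\operatorname{Var}Y^x\big)=-\frac14\sum_{i\ne j}\big(E(Y_i'-Y_j')^2-E(Y_i-Y_j)^2\big)Ef_{ij}\ge0.$$
Let $p\to\infty$.

(b) Remove repeated variables. The density of $\max Y$ is the standard normal density multiplied by
$$\sum_iP\big(Y_j-r_{ij}Y_i\le(1-r_{ij})y\text{ for all }j\big),$$
which is nondecreasing in $y$. The ratio in (b) is the Gaussian average of this factor over $(x,\infty)$.

(c) The variable $M=\max Y$ is a $1$-Lipschitz function of a standard Gaussian vector. The logarithmic Sobolev inequality gives $\frac d{dv}(v^{-1}\ln Ee^{vM})\le\frac12$. $\Box$

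The second lemma concerns covering by open sets of arbitrary shape. Part (a) is Billard's second moment argument; see Kahane (1985). In (b) we split the sets into intervals and then use the classical first-vacant-point argument, as in Kahane (1990).

**Lemma 6.2.** *Let $\nu_n$ be finite measures on the relatively open subsets of $\mathbb T$, and let $\nu=\sum\nu_n$. Let $O_n$ be the unions of independent Poisson families with intensities $\nu_n$. Let $K\subset\mathbb T$ be compact, and let $\rho$ range over the probability measures on $K$.*

*(a) If $\iint e^{\nu(A\supset\{t,t'\})}\rho(dt)\rho(dt')<\infty$ for some $\rho$, then $K\not\subset\limsup O_n$ a.s.*

*(b) If $\iint e^{\nu(A\supset[t\wedge t',\,t\vee t'])}\rho(dt)\rho(dt')=\infty$ for every $\rho$, then $K\subset\limsup O_n$ a.s.*

**Proof:** Put $\nu^N=\sum_{n\le N}\nu_n$.

(a) The variable
$$\int1\{t\notin O_1\cup\dots\cup O_N\}\,e^{\nu^N(A\ni t)}\rho(dt)$$
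has mean one, and its second moment is at most the integral in (a). So $P(K\not\subset O_1\cup\dots\cup O_N)$ is bounded away from zero. By compactness, $P(K\not\subset\bigcup O_n)>0$. Kolmogorov's zero–one law completes the argument.

(b) Suppose that the conclusion fails. After dropping finitely many $\nu_n$, which changes the kernel by a bounded factor, we have $p=P(K\not\subset\bigcup O_n)>0$.

Tile $\mathbb T$ by $N$ equal closed intervals $\Delta_1,\dots,\Delta_N$. Replace each set $A$ by $\{i:\Delta_i\subset A\}$, and let $\sigma_0$ be the resulting image of $\nu^N$. Let $V$ be the set of uncovered indices $i$ with $\Delta_i\cap K\ne\emptyset$. Under $\sigma_0$ we have $P(V\ne\emptyset)\ge p$.

Let $\sigma_1$ be the intensity obtained by giving the mass of each index set to each of its maximal runs of consecutive indices. For nonempty $F$ we have $\sigma_1(B\supset F)\le\sigma_0(B\supset F)$, because at most one run of a set contains $F$. Differentiating in the finitely many Poisson parameters along $(1-x)\sigma_0+x\sigma_1$ gives
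$$\frac d{dx}P(V\ne\emptyset)=E\big[\sigma_0(B\supset V)-\sigma_1(B\supset V);\ V\ne\emptyset\big]\ge0.$$
So $P(V\ne\emptyset)\ge p$ also under $\sigma_1$, which we use from now on.

Let $\tau=\min V$. For $i\le j$, put $\lambda_{ij}=\lambda_{ji}=\nu^N(A\supset\Delta_i\cup\dots\cup\Delta_j)$. The event $\{\tau=i\}$ depends only on runs that start at or before $i$. On this event, $j$ can be covered only by runs that start in $(i,j]$, and those containing $j$ have total intensity $\lambda_{jj}-\lambda_{ij}$. If $\Delta_j$ meets $K$, then $P(j\in V)=e^{-\lambda_{jj}}$, and therefore
$$\sum_{i\le j}P(\tau=i)e^{\lambda_{ij}}=1.$$
Multiply by $P(\tau=j)$ and sum over $j$. With $\pi_i=P(\tau=i\mid V\ne\emptyset)$, we obtain $\sum_{i,j}\pi_i\pi_je^{\lambda_{ij}}\le2/p$.

Put mass $\pi_i$ at a point of $\Delta_i\cap K$, and let $\rho$ be a weak limit point of these measures as $N\to\infty$. For fixed $N_0$ and $\epsilon>0$, the function
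$$(t,t')\mapsto\nu^{N_0}\big(A\supset[t\wedge t'-\epsilon,\ t\vee t'+\epsilon]\cap\mathbb T\big)$$
is lower semicontinuous. For large $N$ it is at most $\lambda_{ij}$ on $\Delta_i\times\Delta_j$. So its exponential has $\rho\otimes\rho$-integral at most $2/p$. Let $\epsilon\downarrow0$ and $N_0\uparrow\infty$. Since the sets $A$ are open, monotone convergence bounds the integral in (b) by $2/p$, a contradiction. $\Box$
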